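# SUBDIFFERENTIABILITY IN THE MEAN AND THE LIMITS OF DIMENSION-FREE NONSMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A family of 1-Lipschitzian functions on Euclidean spaces generates a class through affine substitutions, averages and addition of Lipschitzian convex functions. Four uniform properties of the subjets of this class are shown to be equivalent to the existence of an algorithm which approaches proximally stationary points on the unit ball with a number of queries independent of the dimension. Whenever such an algorithm exists, the stochastic subgradient method is one. When the generators have a bounded number of variables, the same holds for Clarke stationarity. In that case these properties are also equivalent to a dimension-free law of large numbers for subjets and to an intrinsic condition, uniform subdifferentiability in the mean. For a single directionally differentiable generator, that condition is exactly Clarke regularity.

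**Key words:** *Clarke regularity, oracle complexity, proximal subdifferential, softness, subgradient method, subjet, uniform subdifferentiability*

**Mathematics Subject Classification:** *49J52, 90C26, 90C60*

## 1 Introduction

Penot [17] lists four things one may ask of a nice class of nonsmooth functions: behavior resembling convexity or differentiability, stability under operations, agreement of the various subdifferentials, and useful regularizations. He arranges a range of sufficient conditions by the uniformity they impose on the subjet. The strongest one amounts to semiconvexity ([9]). It remains to know where niceness actually ends.

The same question arises in computation. The stochastic subgradient method gets near approximately stationary points, in a number of steps independent of the dimension, for weakly convex functions ([6]) and paraconvex functions ([12]). No algorithm does so for all Lipschitzian functions ([14]), or even for all regular ones ([13]). For general Lipschitzian functions one can reach the weaker stationarity of Goldstein ([11], [19]). For regular or semialgebraic functions there are asymptotic results ([8]) and, in the semialgebraic case, rates depending on the dimension ([4]). Similarly, Attouch's theorem on convergence of subdifferentials ([1]) and its statistical counterpart have been extended under conditions of quadratic type ([7], [18]).

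We give conditions which are both necessary and sufficient. We take stability as the starting point, by considering the class generated by an arbitrary family of 1-Lipschitzian functions under three operations. Uniform versions of the other three requirements then become equivalent. They hold exactly when some algorithm approaches proximally stationary points on the unit ball at a dimension-free cost, and in that case the plain subgradient method does so (Theorem 3.1).

When the generators have a bounded number of variables, the criterion can be read on the generators: it is the inequality of uniform subdifferentiability, averaged over scales. It then also governs Clarke stationarity and the convergence of sampled subjets (Theorem 3.3). For a single directionally differentiable generator it reduces to the softness of [17] (Corollary 3.4). Thus a pointwise property with no modulus yields guarantees which are uniform in the dimension, and its failure at one point rules them out.

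The bounds we obtain are finite and independent of the dimension. We do not claim that they are polynomial in the accuracy.

## 2 Preliminaries

All spaces are Euclidean. We denote by $B(x,r)$ a closed ball and by $B$ the closed unit ball. The symbols $\iota_B$, $d_B$, $N_B$, $\Pi_B$ stand for its indicator function, distance function, normal cone and projection.

The Clarke and Fréchet subdifferentials are denoted by $\partial$ and $\partial^F$. We use the sum rule, the chain rule and the mean value theorem of [5, Section 2.3]. We also use the *gradient formula* [5, Thm 2.5.1]: for $F$ Lipschitzian, $\partial F(x)$ is the convex hull of the limits of gradients $\nabla F(x_k)$, where $x_k\to x$ outside any given null set. A Lipschitzian function is *regular* if $\partial f=\partial^F f$. In finite dimensions this is the same as being soft at every point.

For $t>0$, let $\partial^tG(y)$ be the set of $q$ such that
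$$G(z)\ge G(y)+\langle q,z-y\rangle-\frac{|z-y|^2}{2t}\qquad\forall z,$$
where $G(y)$ is finite. This proximal subdifferential grows as $t$ decreases and is contained in $\partial^FG(y)$. For a Lipschitzian function the values can be omitted from the subjet. So we write $JF$ and $J^tF$ for the graphs of $\partial F$ and $\partial^tF$. A pair $(x,p)$ is *$\varepsilon$-close* to a set if that set contains some $(y,q)$ with $|y-x|\le\varepsilon$ and $|q-p|\le\varepsilon$.

The defect in the subgradient inequality at scale $r>0$ is measured by
$$\Delta_r(F,x,p,v):=\langle p,v\rangle-\frac{F(x+rv)-F(x)}{r},\qquad D_r(F,x,p):=\max_{v\in B}\Delta_r(F,x,p,v)\ge0 .$$

**Lemma 2.1.** *Let $F$ be $L$-Lipschitzian.*

(1) *If $|p|\le L$ and $D_r(F,x,p)\le\kappa$, there is $(y,q)\in J^{r/(4L)}F$ with $|y-x|\le r$ and $|q-p|\le\sqrt{8L\kappa}$.*

(2) *If $(y,q)\in J^tF$ and $G$ is lower semicontinuous with $|G-F|\le\eta$, there is $(z,q')\in J^{t/2}G$ with $|z-y|\le2\sqrt{\eta t}$ and $|q'-q|\le4\sqrt{\eta/t}$.*

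*Proof.* (1) Let $t:=r/(4L)$ and let $y$ minimize $F-\langle p,\cdot\rangle+|\cdot-x|^2/(2t)$. Then $q:=p-(y-x)/t$ belongs to $\partial^tF(y)$, and
$$|y-x|^2/(2t)\le\langle p,y-x\rangle-F(y)+F(x).$$
The right side is at most $2L|y-x|$, so $|y-x|\le r$. Hence it is also at most $r\kappa$, which gives the bound on $q-p$.

(2) The function $G-\langle q,\cdot-y\rangle+|\cdot-y|^2/t$ is at least $F(y)-\eta+|\cdot-y|^2/(2t)$, and its value at $y$ is at most $F(y)+\eta$. Take a minimizer $z$ and $q':=q-2(z-y)/t$. □

## 3 A Delineation of Nice Classes

Let $\mathcal F$ be a nonempty family of 1-Lipschitzian functions $f:\mathbb R^m\to\mathbb R$, where $m$ may depend on $f$. For $R\ge1$, let $\mathcal C_R$ be the set of functions, on any $\mathbb R^d$, of the form
$$F(x)=\int f_\theta(A_\theta x+b_\theta)\,dP(\theta)+g(x).\tag{3.1}$$
Here $P$ is a probability measure, $f_\theta\in\mathcal F$, $A_\theta$ is linear with $\|A_\theta\|\le1$, $|b_\theta|\le R$, the integrand is integrable for each $x$, and $g$ is convex and $R$-Lipschitzian. These are the regularized risks of linear models with losses in $\mathcal F$.

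Members of $\mathcal C_R$ are Lipschitzian with rate $L:=R+1$. The set $\mathcal C_R$ is stable under convex combinations and under substitution of linear contractions. Averages of translates by vectors of $B$, in particular mollifications, lie in $\mathcal C_{R+1}$. Adding a convex $c$-Lipschitzian function leads to $\mathcal C_{R+c}$.

We consider the minimization of $F$ on $B$. A point $y\in B$ is *$\varepsilon$-stationary* if $\partial F(y)+N_B(y)$ meets $\varepsilon B$. It is *$(\varepsilon,t)$-stationary* if $\partial^t(F+\iota_B)(y)$ meets $\varepsilon B$. The second notion implies the first. It is the one provided by a small gradient of the Moreau envelope, as in [6].

An *algorithm with $N$ queries* chooses $N$ points of $B$ in succession, is told the germ of $F$ at each of them, and returns a point of $B$. Its choices may depend measurably on the dimension, on a random seed and on earlier answers. The *subgradient method* with step $\gamma$ sets
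$$x_0=0,\qquad x_{k+1}=\Pi_B(x_k-\gamma\xi_k),$$
and returns $x_k$ for an independent index $k$, uniform in $\{0,\dots,N-1\}$. The $\xi_k$ are any random vectors with $|\xi_k|\le R+1$ whose conditional expectation $p_k$, given the past, lies in $\partial F(x_k)$. Exact subgradients are allowed.

**Theorem 3.1.** *For any family $\mathcal F$ the following assertions are equivalent. Each is preceded by: "for all $R\ge1$ and $\varepsilon\in(0,1)$ there is $t\in(0,\varepsilon]$ such that".*

(a) *For all $F\in\mathcal C_R$, every $(x,p)\in JF$ with $x\in B$ is $\varepsilon$-close to $J^tF$.*

(b) *For all $F\in\mathcal C_R$ and all lower semicontinuous $G$ with $|G-F|\le t$, every such pair is $\varepsilon$-close to the graph of $\partial^FG$.*

(c) *For all $F\in\mathcal C_R$, $x\in B$ and $p$ in the Goldstein subdifferential $\operatorname{co}\partial F(B(x,t))$, the pair $(x,p)$ is $\varepsilon$-close to $J^tF$.*

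(d) *For all $F\in\mathcal C_R$, every $(x,p)\in JF$ with $x\in B$ is $\varepsilon$-close to the graph of the gradient, where it exists, of the Moreau envelope $F_t:=\min_y\,(F(y)+|\cdot-y|^2/(2t))$.*

(e) *For some $\gamma$ and $N$, and all $F\in\mathcal C_R$, the subgradient method returns a point within $\varepsilon$ of an $(\varepsilon,t)$-stationary point with probability at least $1-\varepsilon$.*

(f) *For some $N$, some algorithm with $N$ queries returns such a point with probability at least $1/2$, for all $F\in\mathcal C_R$.*

The constants $t,\gamma,N$ depend only on $\mathcal F$, $R$ and $\varepsilon$. We now give a condition bearing on $\mathcal F$ alone.

**Definition 3.2.** The family $\mathcal F$ is *uniformly subdifferentiable in the mean* if for all $R,\kappa,\delta>0$ there is a finitely supported probability measure $\mu$ on $(0,\delta]$ such that
$$\int D_r(f,x,p)\,d\mu(r)\le\kappa\qquad\text{for all } f\in\mathcal F,\ |x|\le R,\ p\in\partial f(x).\tag{3.2}$$

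Uniform subdifferentiability in the sense of [17] requires $D_r$ to be small at all small scales. Here each element of the subjet may have its own exceptional scales.

**Theorem 3.3.** *Suppose the members of $\mathcal F$ have at most $m$ variables, for some $m$. Then assertions* (a)–(f) *are equivalent to each of the following.*

(g) *$\mathcal F$ is uniformly subdifferentiable in the mean.*

(h) *Assertion* (f) *holds with "$\varepsilon$-stationary" in place of "$(\varepsilon,t)$-stationary".*

(i) *For all $R\ge1$ and $\varepsilon\in(0,1)$ there is $N_0$ with the following property. Let $F\in\mathcal C_R$ be given by* (3.1)*, and obtain $\widehat F$ by replacing $P$ with the empirical measure of $N\ge N_0$ independent samples. Then, on an event of probability at least $1-\varepsilon$, every pair $(x,p)$ with $x\in B$ in either of $JF$, $J\widehat F$ is $\varepsilon$-close to the other.*

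**Corollary 3.4.** *Let $\mathcal F=\{f\}$. If $f$ is regular, assertions* (a)–(i) *hold. If $f$ has one-sided directional derivatives everywhere and is not regular, they all fail.*

*Proof.* Suppose $f$ is regular. The set $Z:=\{(x,p)\in Jf:|x|\le R\}$ is compact. The functions $D_{\delta/k}(f,\cdot,\cdot)$ are continuous on $Z$, bounded by $2$, and tend pointwise to $0$ as $k\to\infty$. By dominated convergence they tend weakly to $0$ in $C(Z)$. By Mazur's lemma some convex combination of them is at most $\kappa$, which is (3.2).

Conversely, suppose (g) holds and directional derivatives exist. Letting $\kappa,\delta\to0$ in (3.2) gives $\langle p,v\rangle\le f'(x;v)$ for all $p\in\partial f(x)$ and all $v$. For a Lipschitzian function on $\mathbb R^m$ this means $p\in\partial^Ff(x)$. □

**Example.** Let $\sigma(u):=u^2/(1+u^2)$ and
$$f(u,s):=\max\Big(|s|,\ \sigma(u)-\frac{s^2}{4\sigma(u)}\Big)\quad(u\ne0),\qquad f(0,s):=|s|.$$
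The second term is active only if $|s|\le\sigma(u)$. There its partial derivatives are bounded by $\frac54|\sigma'(u)|<0.82$ and by $\frac12$. So $f$ is 1-Lipschitzian. Off the origin it is locally a maximum of finitely many smooth functions. At the origin, $\partial f\subset\{0\}\times[-1,1]\subset\partial^Ff$. Thus $f$ is regular and (a)–(i) hold. However $D_{\sigma(u)/2}\ge1/8$ at the point $(u,0)$, $u\ne0$. So this semialgebraic function is not uniformly subdifferentiable around $0$, and in particular it is not paraconvex.

**Example.** All the assertions fail for $f(u)=-\max(u,0)$. They also fail for the family of smooth functions $\ell\tanh(u/\ell)$, $0<\ell\le1$, for which $D_r\ge1-\ell/r$ at the origin.

**Remark.** Our proof of (g)⇒(a) needs no bound on the number of variables. Without such a bound we do not know whether (h) implies (a).

The proofs use a directional form of (g):

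(g′) *Definition 3.2 is satisfied with* (3.2) *replaced by $\int\Delta_r(f,x,p,v)\,d\mu(r)\le\kappa$ for the same $f,x,p$ and all $v\in B$.*

The implications (e)⇒(f)⇒(h) are clear. Section 4 proves that (a)–(d) are equivalent and follow from (g). Section 5 proves (a)⇒(g′) and, under the assumption of Theorem 3.3, (g′)⇒(g). Section 6 proves (a)⇒(e), and Section 7 proves (f)⇒(a) and (h)⇒(g′). Section 8 deals with (i).

## 4 Stability Properties

**Lemma 4.1.** *If $\mu$ satisfies the inequality of* (g) *(resp. of* (g′)*) with radius $R+2$, then it satisfies the same inequality for all $F\in\mathcal C_R$, $x\in B$, $p\in\partial F(x)$.*

*Proof.* Put $F_\theta:=f_\theta(A_\theta\cdot+b_\theta)$. By the theorems of Rademacher and Fubini, for almost every $x$ the function $g$ and $P$-almost all $F_\theta$ are differentiable at $x$. At such a point $\nabla F(x)=\int\nabla F_\theta(x)\,dP+\nabla g(x)$. The chain rule gives $\nabla F_\theta(x)=A_\theta^Tp_\theta$ with $p_\theta\in\partial f_\theta(A_\theta x+b_\theta)$, so
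$$\Delta_r(F_\theta,x,\nabla F_\theta(x),v)=\Delta_r(f_\theta,A_\theta x+b_\theta,p_\theta,A_\theta v).$$
Also $\Delta_r(g,x,\nabla g(x),v)\le0$. Integration gives the required inequality at $(x,\nabla F(x))$ for almost every $x\in2B$. Its left side is continuous in $(x,p)$ and convex in $p$, so the gradient formula completes the proof. □

For $F\in\mathcal C_R$ and $\eta\in(0,1]$ define, the index $R$ being understood,
$$\Gamma_\eta(F,x):=\operatorname{cl}\{\nabla G(x):\ G\in\mathcal C_{R+1},\ |G-F|\le\eta,\ G\text{ differentiable at }x\}.$$
This set is closed and convex. Taking translates of $F$ for $G$ and using the gradient formula, we see that it contains $\partial F(y)$ whenever $|y-x|<\eta/(R+1)$. More generally, let $F=F_1+g_1$ with $F_1\in\mathcal C_{R_1}$ and $g_1$ convex and $(R-R_1)$-Lipschitzian. Translating the two terms separately gives
$$\partial F_1(y)+\partial g_1(y')\subset\Gamma_\eta(F,x)\qquad\text{if }\ |y-x|,\,|y'-x|<\eta/(R+1).\tag{4.1}$$

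**Lemma 4.2.** *Assume* (a)*. For all $R,\varepsilon$ there are $t,\eta>0$ such that $(x,q)$ is $\varepsilon$-close to $J^tF$ whenever $F\in\mathcal C_R$, $x\in B$, $q\in\Gamma_\eta(F,x)$.*

*Proof.* Let $s$ be given by (a) for $R+1$ and $\varepsilon/3$. Choose $G$ as in the definition of $\Gamma_\eta$ with $|\nabla G(x)-q|\le\varepsilon/3$. Then $(x,q)$ is $(2\varepsilon/3)$-close to $J^sG$. By Lemma 2.1 (2), each element of $J^sG$ is $(\varepsilon/3)$-close to $J^{s/2}F$ if $\eta$ is small in terms of $s$ and $\varepsilon$. □

**Proposition 4.3.** *Assertions* (a)–(d) *are equivalent, and they follow from* (g)*.*

*Proof.* Lemma 4.2 gives (a)⇒(c), and the converse is obvious. Lemma 2.1 (2) gives (a)⇒(b).

(b)⇒(d)⇒(a) Let $q\in\partial^FF_t(z)$ and let $y$ attain the minimum defining $F_t(z)$. The smooth function $F(y)+|\cdot-y|^2/(2t)$ majorizes $F_t$ and agrees with it at $z$. So $F_t$ is differentiable at $z$, with gradient $q=(z-y)/t$. Since $|F_t-F|\le tL^2/2$, (b) implies (d). Moreover $q\in\partial^tF(y)$, so $|q|\le L$ and $|z-y|\le tL\le\varepsilon L$. Hence (d) implies (a).

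(g)⇒(a) Take $\mu$ on $(0,\varepsilon]$ as in Lemma 4.1, with $\kappa:=\varepsilon^2/(8L)$, and let $r_0$ be the least point of its support. For each $(F,x,p)$, some $r$ in the support satisfies $D_r(F,x,p)\le\kappa$. Lemma 2.1 (1) gives (a) with $t=r_0/(4L)$. □

## 5 Subdifferential Characterizations

However (g′) fails, the operations of the class turn the failure into one standard obstruction: a short plateau followed by a steady descent.

**Lemma 5.1.** *Suppose* (g′) *fails. Then there are $R\ge1$ and $a,\delta\in(0,1/5]$ such that, for every $\eta\in(0,\delta)$, the set $\mathcal C_R$ contains functions $\psi,\Phi$ of one variable with the following properties.*

(1) *$\psi$ is of class $C^1$, $|\psi'|\le2$, $\psi'(0)=0$ and $\psi'\le-4a$ on $[\eta,2\delta]$. Moreover*
$$\psi(u)=\int\psi_\theta(u)\,dP-u\int\psi_\theta'(0)\,dP,$$
*where the $\psi_\theta$ are integrands as in* (3.1)*, each differentiable at $0$.*

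(2) *$\Phi$ is constant on some interval $[-\tau,\tau]$ with $\tau>0$, is nonincreasing on $(-\infty,\delta]$, and satisfies $\Phi'\le-a$ on $(-\infty,-\eta]\cup[\eta,\delta]$.*

*Proof.* Let (g′) fail for the constants $R_0,\kappa,2\delta$. We may assume $\kappa\le1$ and $\delta\le1/5$. For every finitely supported probability $\mu$ on $(0,2\delta]$, some $(f,x,p,v)$ satisfies $\int\Delta_r\,d\mu>\kappa$. By the gradient formula we may take $p=\nabla f(x)$ and $|x|\le R_0+1$.

(1) Let $T$ be a finite $(\kappa\eta/6)$-net of $[\eta,2\delta]$. Consider the vectors $(\Delta_r(f,x,\nabla f(x),v))_{r\in T}$ for all such $f,x,v$. Their convex hull meets $[\kappa,\infty)^T$. Otherwise separation would give a probability $\mu$ on $T$ contradicting the preceding paragraph. Hence some finite convex combination
$$\varphi(u):=\sum_i\lambda_i\big[f_i(x_i+uv_i)-f_i(x_i)-u\langle\nabla f_i(x_i),v_i\rangle\big]$$
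satisfies $\varphi(r)\le-\kappa r$ on $T$. This function is 2-Lipschitzian, so $\varphi(u)\le-\kappa u/2$ on $[\eta,2\delta]$. Also $\varphi(0)=\varphi'(0)=0$.

An average over dilations turns this bound on values into a bound on slopes. Put $s_0:=\kappa/8$, $c:=1/\ln(1/s_0)$ and
$$\psi(u):=c\int_{s_0}^1\varphi(su)\,\frac{ds}{s},\qquad\text{so that}\qquad\psi'(u)=c\,\frac{\varphi(u)-\varphi(s_0u)}{u}\quad(u\neq0).$$
Then $\psi$ is $C^1$ with $\psi'(0)=0$. On $[\eta,2\delta]$ we have $\psi'\le c(-\kappa/2+2s_0)=-4a$, where $a:=c\kappa/16$. After addition of a constant, $\psi$ has the stated form, with $\theta=(i,s)$ and $\psi_\theta(u)=f_i(x_i+suv_i)$.

(2) Mollify $\psi$ to get a smooth $\chi$ with $|\chi'|\le2$, $\chi'(0)>-a$ and $\chi'<-3a$ on $[\eta,2\delta]$. By Sard's theorem there is $b\in(a,2a)$ such that $-b$ is a regular value of $\chi'$. Let $u_0\in(0,\eta)$ be the last point of $[0,\eta]$ at which $\chi'=-b$. Then $\chi'<-b$ on $(u_0,2\delta]$ and $\chi''(u_0)<0$. So $\chi$ is concave on $[u_0-2\tau,u_0]$ for some $\tau\in(0,u_0]$.

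Put $\chi_1(u):=\chi(u+u_0-\tau)$. Let $k$ be a primitive of the function equal to $-3$ on $(-\infty,-\tau)$, to $-\chi_1'$ on $[-\tau,\tau]$ and to $b$ on $(\tau,\infty)$. That function is nondecreasing, so $k$ is convex and 3-Lipschitzian. The derivative of $\Phi:=\chi_1+k$ is at most $-1$ on $(-\infty,-\tau)$, zero on $(-\tau,\tau)$, nonpositive on $[\tau,\delta]$, and less than $-3a+b<-a$ on $[\eta,\delta]$. Both $\psi$ and $\Phi$ lie in $\mathcal C_R$ for $R:=R_0+6$. □

**Proposition 5.2.** *Assertion* (a) *implies* (g′)*.*

*Proof.* Otherwise take $R,a,\delta$ from Lemma 5.1, choose $\varepsilon<\min(a,\delta)/2$, and take $t$ from (a). Let $r:=\min(\delta,at)/2$, and let $\Phi$ correspond to $\eta:=r/8$. If $(y,q)\in J^t\Phi$ and $|y|\le\varepsilon$, then
$$qr-r^2/(2t)\le\Phi(y+r)-\Phi(y)\le-a(r-2\eta)=-3ar/4,$$
so $q\le-a/2$. Thus $(0,0)\in J\Phi$ is not $\varepsilon$-close to $J^t\Phi$, a contradiction. □

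**Proposition 5.3.** *If the members of $\mathcal F$ have at most $m$ variables,* (g′) *implies* (g)*.*

*Proof.* We first exclude cancellations between scales. Fix $R>0$, $\kappa,\delta\in(0,1]$ and an integer $K\ge1/\kappa$. Put $\delta_1:=\delta$. Given $\delta_k$, take $\mu_k$ from (g′) for $(R+1,\kappa,\delta_k)$, let $r_k$ be the least point of its support, and put $\delta_{k+1}:=\kappa r_k$.

Fix $f\in\mathcal F$, $|x|\le R$, $p\in\partial f(x)$, $v\in B$, and set
$$\rho(r):=\frac{f(x+rv)-f(x)}{r},\qquad Q_k:=\sup\{\langle p',v\rangle:p'\in\partial f(B(x,\delta_k))\}\in[-1,1].$$
We have $\langle p,v\rangle\le Q_k$. For $r\le\delta_k$ the mean value theorem gives $\rho(r)\le Q_k$. Hence the positive part of $\Delta_r:=\Delta_r(f,x,p,v)$ is at most $Q_k-\rho(r)$. On the other hand, (g′) at the points of $B(x,\delta_{k+1})$ gives
$$Q_{k+1}\le\int\rho\,d\mu_k+\kappa+2\delta_{k+1}/r_k=\int\rho\,d\mu_k+3\kappa .$$
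Therefore $\int(\Delta_r)_+\,d\mu_k\le Q_k-Q_{k+1}+3\kappa$. For $\mu:=\frac1K\sum_{k=1}^K\mu_k$ the sum telescopes, and $\int(\Delta_r)_+\,d\mu\le5\kappa$.

Now $\Delta_r$ is 2-Lipschitzian in $v$, and for $\beta\in(0,1)$ the ball $B$ has a $\beta$-net with at most $(3/\beta)^m$ points. Thus $\int D_r\,d\mu\le2\beta+5\kappa(3/\beta)^m$. Choosing first $\beta$ and then $\kappa$ makes this arbitrarily small. □

## 6 Nice Classes and the Subgradient Method

We select a scale at which the path of the iterates is almost straight, and apply (g′) backwards along it. Selecting a scale by orthogonality is a familiar device of quantitative differentiation (see [3]). The argument is a finite counterpart of the chain rule along curves used in [8].

**Proposition 6.1.** *Assertion* (a) *implies* (e)*.*

*Proof.* Fix $R$ and $\varepsilon$. For $F\in\mathcal C_R$ put $H:=F+(L+1)d_B$. It belongs to $\mathcal C_{R'}$ with $R':=2L$, and it is $M$-Lipschitzian with $M:=R'+1$. Let $t,\bar\eta$ be given by Lemma 4.2 for $R'$ and $\varepsilon/2$. Let $\kappa\in(0,1)$, to be chosen at the end. Constants in $O(\cdot)$ depend only on $R$.

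*The parameters.* Put $K:=\lceil\kappa^{-2}\rceil$ and $h_0=S:=1/\kappa$. Suppose $h_j$ is defined, with $j<K$. Note that $\Delta_r(G,x,p,v)=L\Delta_{Lr}(G,x,p,v/L)$. So Proposition 5.2 and Lemma 4.1 give a finitely supported probability $\mu_j$ on an interval $[r_j,\kappa h_j]$, $r_j>0$, such that $\int\Delta_r(G,x,p,v)\,d\mu_j\le\kappa$ for all $G\in\mathcal C_{R'+1}$, $x\in B$, $p\in\partial G(x)$, $|v|\le L$. With $\eta_j:=\min(\bar\eta,\kappa r_j)$ it follows that
$$\int\Delta_r(H,x,q,v)\,d\mu_j(r)\le3\kappa\qquad\text{for }x\in B,\ q\in\Gamma_{\eta_j}(H,x),\ |v|\le L.\tag{6.1}$$
Choose $h_{j+1}$ such that $h_j/h_{j+1}$ is an integer and $MLh_{j+1}<\eta_j$. Finally choose $\gamma\le\kappa^2h_K$ such that $h_K/\gamma$ is an integer, and let $N:=S/\gamma$. None of these choices depends on $F$.

*The path.* Write $x_{k+1}=x_k-\gamma(\xi_k+n_k)$. Then $n_k\in N_B(x_{k+1})$ and $|n_k|\le L$, so $n_k\in\partial((L+1)d_B)(x_{k+1})$. Also $|\xi_k+n_k|\le L$, because $\Pi_B$ is nonexpansive.

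Let $x(s)\in B$, $s\in[0,S]$, be the piecewise affine path with $x(k\gamma)=x_k$, and let $u:=-x'$. Let $w_j$ be obtained by averaging $u$ on consecutive intervals of length $h_j$. Extend $x,u,w_j$ by $0$ for $s<0$. Let $\mathbb E$ denote the expectation over the noise and an independent uniform $s\in[0,S]$, and let $\|\cdot\|$ be the associated $L^2$ norm.

The differences $w_{j+1}-w_j$ are orthogonal, and the sum of their squared norms is at most $L^2$. So we can fix $j<K$ with
$$\|w_{j+1}-w_j\|\le L\kappa.\tag{6.2}$$
Let $q(s)$ be the average of $p_k+n_k$ over the steps in the interval of length $h_{j+1}$ containing $s$. By (4.1) and convexity, $q(s)\in\Gamma_{\eta_j}(H,x(s))$. The $\xi_k-p_k$ are martingale differences, so $\|q-w_{j+1}\|\le L\sqrt{\gamma/h_{j+1}}\le L\kappa$. Hence
$$\|q-w_j\|\le2L\kappa.\tag{6.3}$$

Let $r\in[r_j,\kappa h_j]$. We have $x(s-r)-x(s)=\int_{s-r}^su$. Replacing $u$ with $w_{j+1}$ changes this integral by at most $4Lh_{j+1}\le4\kappa r$. Replacing $w_{j+1}$ with $w_j$ changes it by at most $L\kappa r$ in the mean, by (6.2). Finally $\int_{s-r}^sw_j=rw_j(s)$, except for a proportion at most $\kappa$ of the values of $s$. Therefore
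$$\mathbb E\,|x(s-r)-x(s)-rw_j(s)|=O(\kappa r).\tag{6.4}$$

*The descent.* Apply (6.1) with $x(s)$, $q(s)$ and $v=w_j(s)$, and use (6.4). This gives
$$\mathbb E\langle q,w_j\rangle\le\int\frac{\mathbb E\,[H(x(s-r))-H(x(s))]}{r}\,d\mu_j(r)+O(\kappa).$$
Moreover
$$\int_0^S[H(x(s-r))-H(x(s))]\,ds=\int_{S-r}^S[H(0)-H(x(s))]\,ds\le Mr .$$
So $\mathbb E\langle q,w_j\rangle\le M/S+O(\kappa)=O(\kappa)$. By (6.3) we get $\|w_j\|^2=O(\kappa)$, and then $\|q\|^2=O(\kappa)$.

Choose $\kappa$, in terms of $R$ and $\varepsilon$, so that $L\gamma\le\varepsilon/2$ and $|q(s)|\le\varepsilon/2$ with probability at least $1-\varepsilon$. On that event Lemma 4.2 gives $(y,q')\in J^tH$ with $|y-x(s)|\le\varepsilon/2$ and $|q'|\le\varepsilon<1$. Outside $B$ all subgradients of $H$ have norm at least $1$, so $y\in B$. Since $F+\iota_B\ge H$ with equality at $y$, the point $y$ is $(\varepsilon,t)$-stationary. It lies within $\varepsilon$ of $x_{\lfloor s/\gamma\rfloor}$, which has the law of the output. □

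## 7 Nice Classes and Arbitrary Algorithms

Both proofs below use the classical scheme of a randomly rotated chain ([2], [16]). Given an algorithm with $N$ queries, put $n:=N+1$. We build a random function together with substitutes $F^{(1)},\dots,F^{(n)}$. In a *simulated run* the $j$-th query $x^j$ is answered by the germ of $F^{(j)}$, and $x^n$ denotes the output. If the random function agrees with $F^{(j)}$ near $x^j$ for every $j$, then by induction the true run with the same seed coincides with the simulated one.

The first proof shows that a smooth function can be hidden completely near a critical point by adding a convex function with an arbitrarily small Lipschitz rate.

**Proposition 7.1.** *Assertion* (f) *implies* (a)*.*

*Proof.* Fix $R$ and $\varepsilon\le1/8$. Take $t$, $N$ and an algorithm from (f) for $2R+6$ and $\varepsilon$. Put $r:=\varepsilon t$ and $\eta:=\varepsilon r$. Let $F\in\mathcal C_R$ be defined on $\mathbb R^l$, and let $\bar x\in B$, $p\in\partial F(\bar x)$.

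We know that $p\in\Gamma_{\eta/2}(F,\bar x)$. Also, gradients of mollifications converge at every point of differentiability. So there is a smooth $G\in\mathcal C_{R+2}$ with $|G-F|\le\eta$ and $|\nabla G(\bar x)-p|\le\varepsilon$. The function
$$W(z):=G(\bar x+z)-G(\bar x)-\langle\nabla G(\bar x),z\rangle$$
belongs to $\mathcal C_{2R+5}$ and vanishes at $0$ together with its gradient.

Let $\Lambda>0$ bound the norm of its Hessian on $B$, and choose $\tau\in(0,\varepsilon]$ with $(2n+4)\Lambda\tau\le\eta$. The function $\Lambda|z|^2/2-W(z)$ is convex on $B$. Let $k$ be the supremum of its tangent affine functions at the points of $2\tau B$. Then $k$ is convex and $4\Lambda\tau$-Lipschitzian, and $W+k=\Lambda|\cdot|^2/2$ on $2\tau B$. Let $\omega(x):=\Lambda|x|^2/2$ for $|x|\le2\tau$ and $\omega(x):=2\Lambda\tau(|x|-\tau)$ otherwise. This function is convex and $2\Lambda\tau$-Lipschitzian.

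Take an integer $K\ge4n/\tau^2$ and put $d:=lK^n$. Choose a uniformly random orthonormal basis of $\mathbb R^d$. For $0\le j\le n$, let $V_j$ be the span of its first $lK^{n-j}$ vectors, and let $\Pi_j$ be the projection onto $V_j$. Let $Ux\in\mathbb R^l$ consist of the first $l$ coordinates of $x$ in this basis. Define
$$\widetilde F(x):=W(Ux)+k(Ux)+\sum_{i=1}^n\omega(\Pi_{i-1}x-\Pi_ix),$$
$$F^{(j)}(x):=\frac\Lambda2|\Pi_jx|^2+\sum_{i=1}^j\omega(\Pi_{i-1}x-\Pi_ix).$$
Then $\widetilde F\in\mathcal C_{2R+6}$ and $|\widetilde F-W\circ U|\le\eta$ on $B$. By Pythagoras' theorem, $\widetilde F=F^{(j)}$ near every $x$ with $|\Pi_jx|\le\tau$.

In the simulated run, $x^j$ depends only on the seed and on $V_1,\dots,V_{j-1}$. Given these, $V_j$ is a uniformly distributed subspace of $V_{j-1}$, so the expectation of $|\Pi_jx^j|^2$ is at most $1/K$. Hence, with probability at least $3/4$, $|\Pi_jx^j|\le\tau$ for all $j\le n$. On that event the true output satisfies $|Ux^n|\le\tau$. The algorithm succeeds with probability at least $1/2$. So some realization of $\widetilde F$ has an $(\varepsilon,t)$-stationary point $y$ such that $z_0:=Uy$ satisfies $|z_0|\le2\varepsilon$.

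Let $|z-z_0|\le r$. Define $y'\in B$ by $Uy'=z$, keeping the component of $y$ orthogonal to $V_n$ and shortening it to length $\sqrt{1-|z|^2}$ if necessary. Since $|z|,|z_0|\le1/2$, we have $|y'-y|\le2r$. Thus
$$\widetilde F(y')-\widetilde F(y)\ge-2\varepsilon r-2r^2/t=-4\varepsilon r.$$
Returning to $W$ and then to $F$, we get
$$F(\bar x+z)-F(\bar x+z_0)-\langle p,z-z_0\rangle\ge-4\varepsilon r-4\eta-\varepsilon r=-9\varepsilon r .$$
So $D_r(F,\bar x+z_0,p)\le9\varepsilon$. By Lemma 2.1 (1), the pair $(\bar x,p)$ is $\sqrt{72L\varepsilon}$-close to $J^{r/(4L)}F$. As $r$ does not depend on $F$ and $\varepsilon$ is arbitrarily small, (a) holds. □

The next proof borrows from [14] the idea of hiding a descent next to the minimizers of a sharp convex function. Here the descent is supplied by Lemma 5.1.

**Proposition 7.2.** *For any family $\mathcal F$, assertion* (h) *implies* (g′)*.*

*Proof.* Suppose (g′) fails, and take $R,a,\delta$ from Lemma 5.1. Let $\varepsilon<\min(a/8,\delta/2)$, and consider an algorithm with $N$ queries for $\mathcal C_{R+2}$. Increasing $N$, we may assume that $\eta:=2^{-n-2}<\delta$. Take the corresponding $\Phi$ and $\tau$, and decrease $\tau$ so that $\tau\le\eta/8$.

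Let $v_1,\dots,v_n$ be a uniformly random orthonormal system in $\mathbb R^d$. Write $x_j:=\langle v_j,x\rangle$, with the convention $x_0:=1/2$, and put
$$\rho_j(x):=\big(\tfrac12x_{j-1}-x_j-\tau\big)_+,\qquad g:=|(\rho_1,\dots,\rho_n)|,\qquad F(x):=\Phi(x_n)+g(x).$$
The function $g$ is convex and $\frac32$-Lipschitzian, so $F\in\mathcal C_{R+2}$.

We claim that no $y\in B$ with $y_n<\delta$ is $\varepsilon$-stationary. Let $T$ be the shift of $\mathbb R^n$ given by $T\lambda:=(\lambda_2,\dots,\lambda_n,0)$. Every $\xi\in\partial F(y)$ lies in the span of the $v_j$ and has coordinates
$$-(I-T/2)\lambda-\beta e_n,\qquad\lambda\in\mathbb R^n_+,\ \beta\ge0,$$
where the first term represents a subgradient of $g$ at $y$. If $g(y)>0$, then $|\lambda|=1$. If $g(y)=0$, then $y_n\ge2^{-n-1}-2\tau>\eta$, so $\beta\ge a$. The matrix $(I-T/2)^{-1}=\sum_{i\ge0}(T/2)^i$ has nonnegative entries, unit diagonal and norm at most $2$. Applying it gives $2|\xi|\ge\max(|\lambda|,\beta)\ge a$.

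Suppose $|\xi+\nu y|\le\varepsilon$, where $\nu\ge0$ and $\nu=0$ unless $|y|=1$. The point $z:=\sum_j2^{-j-1}v_j+\delta v_n$ satisfies $|z|\le1/2$, $g(z)=0$ and $z_n>y_n$. Hence $\langle\xi,z-y\rangle\le0$, and
$$-\tfrac32\varepsilon\le\langle\xi+\nu y,z-y\rangle\le-\nu/2 .$$
So $\nu\le3\varepsilon$ and $|\xi|\le4\varepsilon<a/2$. This contradiction proves the claim.

Put $F^{(j)}:=\Phi(0)+|(\rho_1,\dots,\rho_j)|$. It depends only on $v_1,\dots,v_j$, and it agrees with $F$ near every $x$ such that $|x_i|\le\tau/2$ for all $i\ge j$. In the simulated run, $x^j$ depends only on the seed and on $v_1,\dots,v_{j-1}$. So for $i\ge j$ the expectation of $\langle v_i,x^j\rangle^2$ is at most $1/(d-n)$. For large $d$, with probability at least $3/4$, all these products are at most $\tau/2$ in absolute value. Then every point $y$ within $\varepsilon$ of the true output satisfies $y_n<\delta$, and the algorithm fails. Hence it fails with probability at least $3/4$ on some realization of $F$. □

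## 8 Nice Classes and Sampling

A dimension-free law of large numbers for subjets of linear models with weakly convex losses is proved in [7], by passing from values to subgradients. Our first implication follows the same plan. A related obstruction to the uniform convergence of gradients of nonsmooth losses appears in [10].

**Proposition 8.1.** *If the members of $\mathcal F$ have at most $m$ variables, then* (g)⇒(i)⇒(g′)*.*

*Proof.* (g)⇒(i) We use the contraction inequality of Maurer [15]. For 1-Lipschitzian $\varphi_i:\mathbb R^m\to\mathbb R$, linear maps $A_i$ and independent random signs $\sigma_i,\sigma_{ik}$, it gives
$$\mathbb E\sup_{x\in2B}\sum_{i=1}^N\sigma_i\varphi_i(A_ix)\le\sqrt2\ \mathbb E\sup_{x\in2B}\sum_{i,k}\sigma_{ik}(A_ix)_k .$$
If $\|A_i\|\le1$, the right side is at most $2\sqrt{2mN}$. Apply this to the functions $f_\theta(\cdot+b_\theta)-f_\theta(b_\theta)$ and to their opposites. By symmetrization, the quantity
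$$Y:=\sup_{x\in2B}|(\widehat F-F)(x)-(\widehat F-F)(0)|$$
has expectation at most $8\sqrt{2m/N}$.

Take $\mu$ on $(0,\varepsilon]$ as in Lemma 4.1, with $\kappa:=\varepsilon^2/(16L)$, and let $r_0$ be the least point of its support. For $N$ large, independently of $F$, we have $Y\le\kappa r_0/2$ with probability at least $1-\varepsilon$. Both $F$ and $\widehat F$ belong to $\mathcal C_R$. If $(x,p)$, with $x\in B$, is in the subjet of one of them, its defect $D_r$ for that function is at most $\kappa$ at some $r\in[r_0,\varepsilon]$. Its defect for the other function is then at most $2\kappa$, and Lemma 2.1 (1) applies.

(i)⇒(g′) Suppose (g′) fails, and take $R,a,\delta$ from Lemma 5.1. Let $\varepsilon<\min(a,\delta)/2$ and let $N\ge4/\varepsilon^2$ be arbitrary. Take $\psi$ for $\eta:=\varepsilon/(6\sqrt N)$. For a large integer $k\ge N$, define on $\mathbb R\times\mathbb R^k$
$$F(u,z):=\frac1k\sum_{j=1}^k\psi\Big(2\eta+\frac{u+z_j}2\Big)+2(-u)_+ .$$
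This is a member of $\mathcal C_{R+3}$. Its integrands are $\psi_\theta(2\eta+(u+z_j)/2)$, indexed by $(\theta,j)$ with $j$ uniform, and the affine terms are included in $g$.

Let $|(u,z)|\le\delta$. All but at most $\eta^{-2}$ indices satisfy $|z_j|\le\eta$. If $u\ge0$, the arguments of $\psi$ for these indices lie in $[\eta,2\delta]$. So, for large $k$, the first coordinate of every subgradient of $F$ at $(u,z)$ is at most $-a$. If $u<0$, that coordinate is at most $-1$. Thus all subgradients of $F$ on $\delta B$ have norm at least $a$.

Now draw samples $(\theta_i,j_i)$, $i\le N$. For large $k$ the $j_i$ are distinct with probability at least $9/10$. With probability at least $3/4$, the average of the numbers $\psi_{\theta_i}'(0)\in[-1,1]$ is within $2/\sqrt N$ of its expectation. When both events occur, consider the point with $u=\eta$, $z_{j_i}=-5\eta$ and all other coordinates zero. Its norm is at most $\varepsilon$. Every sampled $\psi_{\theta_i}$ is evaluated there at $0$, so $\widehat F$ is differentiable at that point. The $u$-component and the $z$-component of its gradient each have norm at most $1/\sqrt N$, so the gradient has norm at most $\varepsilon$. This element of $J\widehat F$ is not $\varepsilon$-close to $JF$. Since that happens with probability greater than $1/2$, assertion (i) fails. □

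This completes the proofs of Theorems 3.1 and 3.3.
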